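# Sharp Conditions on Variable Parameters for the System of Mixed Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree and Boonman proved weak convergence of an iteration for a system of mixed equilibrium problems and two demiclosed quasi-nonexpansive mappings. We keep their hypotheses, but let the two resolvent parameters vary in a compact subset of $(0,\infty)$. We first show that their conclusion survives for all data exactly when the parameter deviations are square summable and their accumulated imbalance is the sum of a sequence of bounded variation and a square summable sequence. Next, we consider convex minimization with metric projections. For square summable deviations, an imbalance of finite $p$-variation with $p<2$ then suffices in every Hilbert space, and an example in $\ell^2$ shows that $p=2$ does not. For general monotone bifunctions, no $p>1$ suffices. Finally, we apply the results to proportional parameters and to the relaxed proximal point method.

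## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F(T)$ is the fixed point set of $T:C\to C$. We call $T$ quasi-nonexpansive if $\|Tx-z\|\le\|x-z\|$ for $x\in C$ and $z\in F(T)$. We call $I-T$ demiclosed at zero if $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$ imply $w\in F(T)$.

Given monotone bifunctions $F_1,F_2$, a convex function $\varphi$, and $r,\lambda>0$, the system of mixed equilibrium problems asks for $(x,y)\in C\times C$ such that
$$
\begin{aligned}
F_1(x,z)+\varphi(z)-\varphi(x)+\tfrac1r\langle y-x,x-z\rangle&\ge0,\\
F_2(y,z)+\varphi(z)-\varphi(y)+\tfrac1\lambda\langle x-y,y-z\rangle&\ge0
\end{aligned}
\qquad\forall z\in C. \tag{1.1}
$$
Moudafi [2] studied the case $r=\lambda$, $\varphi=0$, and Plubtieng and Sombut [3] the general case. Earlier versions are the alternating minimization problem of Acker and Prestel [4] and the two-resolvent problem of Bauschke, Combettes, and Reich [5]. In terms of the resolvents recalled in Section 2, the first components of the solutions form the set $\Omega=F(S_{1,r}S_{2,\lambda})$.

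Consider the iteration
$$
\begin{gathered}
x_1\in C,\qquad u_n=S_{2,\lambda_n}x_n,\qquad y_n=S_{1,r_n}u_n,\\
x_{n+1}=a_nx_n+(1-a_n)\big(b_nT_1y_n+(1-b_n)T_2y_n\big),
\end{gathered}\tag{1.2}
$$
where $a_n,b_n\in[a,b]\subset(0,1)$. Suppose that each $T_i$ is quasi-nonexpansive, each $I-T_i$ is demiclosed at zero, and $\mathcal F=F(T_1)\cap F(T_2)\cap\Omega\ne\emptyset$. For $r_n\equiv r$ and $\lambda_n\equiv\lambda$, Wangkeeree and Boonman [1, Theorem 3.2] proved that
$$
x_n\rightharpoonup\bar x=\lim_{n\to\infty}P_{\mathcal F}x_n. \tag{1.3}
$$

For a single equilibrium problem, the solution set is independent of the resolvent parameter, which may therefore vary quite freely. In (1.1), the parameters are part of the problem, and changing them moves $\Omega$. We ask how much variation (1.3) permits. We always assume that $r_n,\lambda_n$ lie in a compact subset of $(0,\infty)$, and put
$$
t_n=1-a_n,\quad \alpha_n=\frac{\lambda_n}{\lambda}-1,\quad \beta_n=\frac{r_n}{r}-1,\quad
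\varepsilon_n=t_n(\alpha_n-\beta_n),\quad s_n=\sum_{k<n}\varepsilon_k .
$$
We call $s=(s_n)$ the *accumulated imbalance*.

The classical theory of summable errors [6, 7] gives convergence when $\alpha,\beta\in\ell^1$. Atenas, Bauschke, Dao, and Tam [8] treat parameter-dependent fixed point sets by adding a relocation step to the iteration. Le, Mordukhovich, and Théra [9] obtain approximate solutions under nonsummable errors. Our question concerns exact convergence of the unmodified iteration.

In this paper, we show that $\alpha,\beta\in\ell^2$ is necessary for (1.3) to hold for all data. Under this condition, we prove the following.

* Conclusion (1.3) holds for all data if and only if $s\in BV+\ell^2$ (Theorem 3.3).
* If the $F_i$ come from convex functions and the $T_i$ are projections, finite $p$-variation of $s$ suffices for $p<2$, in every Hilbert space (Theorem 3.5). It does not suffice for $p=2$ (Theorem 3.7).
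* For general monotone bifunctions, finite $p$-variation for every $p>1$ does not suffice, even if $T_1=T_2=I$ (Theorem 3.8).

We use Young's inequality [10], which has also been applied to sweeping processes with rough forcing [11]. The main new estimate, Lemma 3.4, bounds the $q$-variation of one coordinate of a perturbed orbit for $q>2$. It is independent of the dimension, unlike the length bounds for gradient curves in [12]. Its dyadic step follows the Rademacher–Menshov argument. The example for $p=2$ borrows from Baillon [13] and Hundal [14] the idea of turning a vector through successive coordinate planes. Here we use infinitely many different bases, all sharing one direction, to make the norm grow without bound.

## 2. Preliminaries

We assume that $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and that each $F_i:C\times C\to\mathbb R$ satisfies:

(A1) $F_i(x,x)=0$;

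(A2) $F_i(x,y)+F_i(y,x)\le0$;

(A3) $F_i(\cdot,y)$ is weakly upper semicontinuous;

(A4) $F_i(x,\cdot)$ is convex and lower semicontinuous.

A *problem* means data $(H,C,F_1,F_2,\varphi,T_1,T_2)$ satisfying these conditions and those preceding (1.3). It is *variational* if $F_i(x,y)=f_i(y)-f_i(x)$ with $f_i$ convex and lower semicontinuous, and each $T_i$ is the projection onto a closed convex subset of $C$. This includes $T_i=I$.

The letter $M$ denotes constants that are independent of the iteration indices and may change from line to line. For Opial's lemma, the demiclosedness principle, and the Krasnoselskii–Mann theorem, see [15].

**Lemma 2.1** (see [1, Lemma 2.5]). *For $\rho>0$ and $x\in H$, there is a unique $y=S_{i,\rho}x\in C$ such that*
$$F_i(y,z)+\varphi(z)-\varphi(y)+\rho^{-1}\langle z-y,y-x\rangle\ge0\qquad\forall z\in C.$$
*The mapping $S_{i,\rho}$ is firmly nonexpansive.*

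If $y=S_{i,\rho}x$ and $y'=S_{i,\rho'}x'$, then (A2) gives
$$
\big\langle (x-y)/\rho-(x'-y')/\rho',\,y-y'\big\rangle\ge0. \tag{2.1}
$$
Also $y'=S_{i,\rho}\big(y'+(\rho/\rho')(x'-y')\big)$, so
$$
\|S_{i,\rho}x'-y'\|\le|1-\rho/\rho'|\,\|x'-y'\|. \tag{2.2}
$$
For $z,z'\in\Omega$ we have $\|z-z'\|\le\|S_{2,\lambda}z-S_{2,\lambda}z'\|$. Firm nonexpansiveness then shows, as in [5], that the *gap vector* $v=S_{2,\lambda}z-z$ is independent of $z\in\Omega$.

For a real sequence $s$ and $p\ge1$, let
$$V_p(s;i,j)=\sup_{i\le n_0\le\dots\le n_K\le j}\Big(\sum_{k<K}|s_{n_{k+1}}-s_{n_k}|^p\Big)^{1/p}.$$
The $p$-variation of $s$ is $V_p(s)=\sup_jV_p(s;1,j)$, and $BV=\{s:V_1(s)<\infty\}$. The quantity $V_p(s;i,j)^p$ is superadditive in the interval $[i,j]$. Hence $V_p(s)<\infty$ implies $\sup_jV_p(s;i,j)\to0$ as $i\to\infty$.

**Lemma 2.2** (Young [10]). *If $p,q\ge1$ and $1/p+1/q>1$, there is $Y=Y(p,q)$ such that, for all real sequences $s,\xi$ and $i\le l\le j$,*
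$$\Big|\sum_{i\le n<j}(s_{n+1}-s_n)(\xi_n-\xi_l)\Big|\le Y\,V_p(s;i,j)\,V_q(\xi;i,j).$$

Let $\operatorname{prox}_f x$ denote the minimizer of $f+\frac12\|\cdot-x\|^2$ over the domain of $f$.

**Lemma 2.3.** *Let $f,g$ be continuous convex functions on the same closed convex set. If $f-g$ is $\tau$-Lipschitz, or if $0\le f-g\le\tau^2$, then $\|\operatorname{prox}_fx-\operatorname{prox}_gx\|\le\tau$.*

*Proof.* Call the two points $x'$ and $x''$. Adding their optimality inequalities gives $\|x'-x''\|^2\le(f-g)(x'')-(f-g)(x')$. □

**Lemma 2.4.** *Suppose that the nonzero terms of $\varepsilon$, listed in order, form pairs $\eta,-\eta$, where $\eta>0$ may depend on the pair. Then $V_p(s)^p\le\sum_n|\varepsilon_n|^p$.*

*Proof.* The sequence $s$ vanishes except for one plateau of height $\eta$ for each pair. An increment within a plateau is zero. For any other increment, use $|s_m-s_n|^p\le s_m^p+s_n^p$. A partition enters and leaves each plateau at most once. □

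Most of our examples use the following model. Let $C=H$, $\varphi=0$, and $\|v\|=1$. Let $\psi_1,\psi_2\ge0$ be continuous convex functions vanishing at $0$. Take $F_i(x,y)=f_i(y)-f_i(x)$, where
$$f_1(x)=\psi_1(x)+\langle v,x\rangle/r,\qquad f_2(x)=\psi_2(x-v)-\langle v,x\rangle/\lambda.$$
Then $0\in\Omega$, the gap vector is $v$, and
$$
y_n=\operatorname{prox}_{r_n\psi_1}\big(\operatorname{prox}_{\lambda_n\psi_2}(x_n+\alpha_nv)-\beta_nv\big). \tag{2.3}
$$

## 3. Main Results

We begin by isolating the first-order effect of the parameters. Fix a problem and $z\in\mathcal F$, and set
$$
\begin{gathered}
g_n=x_n-u_n+(1+\alpha_n)v,\qquad h_n=u_n-y_n-(1+\beta_n)v,\\
\gamma_n=(|\alpha_n|+|\beta_n|)\|v\|,\qquad \xi_n=\langle v,x_n-z\rangle,\\
\Pi_n=\langle g_n,u_n-v-z\rangle+\langle h_n,y_n-z\rangle,\\
E_n=\Pi_n+\|g_n\|^2+\|h_n\|^2+\sum_{i=1}^2\|y_n-T_iy_n\|^2+\gamma_n^2.
\end{gathered}
$$
Both terms of $\Pi_n$ are nonnegative by (2.1).

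**Lemma 3.1.** *The points $u_n-v$, $y_n$, $T_iy_n$, and $x_{n+1}$ lie within $4\sqrt{E_n}$ of $x_n$. There are $c,M>0$, depending only on $a,b$, such that*
$$
\|x_{n+1}-z\|^2+cE_n\le\|x_n-z\|^2+2\varepsilon_n\xi_n+M\gamma_n^2. \tag{3.1}
$$

*Proof.* Put
$$
\begin{aligned}
k_n&=b_n(y_n-T_1y_n)+(1-b_n)(y_n-T_2y_n),\\
R_n&=b_n\|y_n-T_1y_n\|^2+(1-b_n)\|y_n-T_2y_n\|^2,
\end{aligned}
$$
and $d_n=g_n+h_n+k_n$. Then
$$
\begin{gathered}
x_n=u_n-v+g_n-\alpha_nv=y_n+g_n+h_n-(\alpha_n-\beta_n)v,\\
x_{n+1}=x_n-t_nd_n+\varepsilon_nv.
\end{gathered}\tag{3.2}
$$
This proves the first assertion.

Quasi-nonexpansiveness and convexity give $2\langle k_n,y_n-z\rangle\ge R_n\ge\|k_n\|^2$. Write $m_n=\|g_n\|+\|h_n\|+\|k_n\|$. Pairing $g_n$ with the first expression for $x_n$, and $h_n+k_n$ with the second, we obtain
$$
2\langle d_n,x_n-z\rangle\ge2\Pi_n+\|d_n\|^2+\|g_n\|^2+\|h_n\|^2+R_n-\|k_n\|^2-2\gamma_nm_n.
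$$
Therefore
$$
\begin{aligned}
\|x_{n+1}-z\|^2\le{}&\|x_n-z\|^2+2\varepsilon_n\xi_n+4\gamma_nm_n+\gamma_n^2\\
&-t_n\big[2\Pi_n+a_n\|d_n\|^2+\|g_n\|^2+\|h_n\|^2+(R_n-\|k_n\|^2)\big].
\end{aligned}
$$
Since $\|k_n\|^2\le3(\|d_n\|^2+\|g_n\|^2+\|h_n\|^2)$, the bracket dominates a fixed positive multiple of $E_n-\gamma_n^2$. Since $m_n\le3\sqrt{E_n}$, the term $4\gamma_nm_n$ can be absorbed at the cost of $M\gamma_n^2$. □

Let $\Gamma_N=\max_{n\le N}\|x_n-z\|^2+\sum_{n<N}E_n$. If $\alpha,\beta\in\ell^2$, summing (3.1) yields
$$
\Gamma_N\le M\Big(1+\max_{n\le N}\Big|\sum_{k<n}\varepsilon_k\xi_k\Big|\Big). \tag{3.3}
$$

**Lemma 3.2.** *If $\alpha,\beta\in\ell^2$ and both $\sum\varepsilon_n$ and $\sum\varepsilon_n\xi_n$ converge, then (1.3) holds.*

*Proof.* Changing $z$ changes $\xi_n$ by a constant. Thus (3.1) provides numbers $\eta_n\to0$ such that
$$
\|x_m-z'\|^2\le\|x_n-z'\|^2+\eta_n(1+\|z'\|)\qquad(m\ge n,\ z'\in\mathcal F). \tag{3.4}
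$$
Hence $\lim\|x_n-z'\|$ exists for each $z'\in\mathcal F$. By (3.3), $E_n\to0$, so $x_n-y_n\to0$, $y_n-T_iy_n\to0$, and $u_n-x_n\to v$. By (2.2),
$$\|y_n-S_{1,r}S_{2,\lambda}x_n\|\le|1-r/r_n|\,\|u_n-y_n\|+|1-\lambda/\lambda_n|\,\|x_n-u_n\|\to0.$$
Demiclosedness places every weak cluster point in $\mathcal F$, and Opial's lemma gives $x_n\rightharpoonup\bar x\in\mathcal F$.

The points $z_n=P_{\mathcal F}x_n$ are bounded. For $m\ge n$, the projection inequality and (3.4) give
$$\|z_m-z_n\|^2\le\|x_n-z_n\|^2-\|x_m-z_m\|^2+M\eta_n.$$
This shows first that $\|x_n-z_n\|$ converges, and then that $(z_n)$ is Cauchy. Passing to the limit in $\langle x_n-z_n,\bar x-z_n\rangle\le0$ identifies its limit as $\bar x$. □

**Theorem 3.3.** *For given sequences $(a_n),(b_n),(r_n),(\lambda_n)$ as in Section 1, the following are equivalent.*

(i) *Conclusion (1.3) holds for every problem and every $x_1$.*

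(ii) *The iterates are bounded for every $x_1$ and every problem with $C=\mathbb R^2$ and a continuous mapping $T_1=T_2$.*

(iii) *$\alpha,\beta\in\ell^2$ and $s\in BV+\ell^2$.*

*Proof.* Clearly (i) implies (ii). Assume (iii), and write $s=s'+s''$ with $s'\in BV$ and $s''\in\ell^2$. Summation by parts gives
$$
\sum_{n<N}\varepsilon_n\xi_n=\sum_{n<N}(s'_{n+1}-s'_n)\xi_n+s''_N\xi_N-s''_1\xi_1-\sum_{n<N}s''_{n+1}(\xi_{n+1}-\xi_n).
$$
Since $|\xi_{n+1}-\xi_n|\le M\sqrt{E_n}$, this has modulus at most $M\sqrt{\Gamma_N}$. By (3.3), $(\Gamma_N)$ is bounded. The same identity now shows that $\sum\varepsilon_n\xi_n$ converges, and Lemma 3.2 gives (i).

Assume (ii). We use (2.3) with $v=(1,0)$.

*Step 1: $\alpha,\beta\in\ell^2$.* Let $\Phi(\xi,w)=\sqrt{\xi^2+w^2}-w$. For $w\ge0$,
$$\operatorname{prox}_{\rho\Phi}(\xi,w)=\Big(1-\frac{\rho}{\sqrt{\xi^2+(w+\rho)^2}}\Big)(\xi,w+\rho).$$
This map does not increase $|\xi|$, and it increases $w$ by at least $\rho\xi^2/\big(2(\xi^2+(w+\rho)^2)\big)$.

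Let $B=\sup_n(|\alpha_n|+|\beta_n|)$, and choose $L$ with $Lr_n,L\lambda_n\ge2B$ for all $n$. Take $T_1=T_2=I$, $x_1=0$, $\psi_1=L|\xi|$, and $\psi_2=\Phi$. The outer proximal map resets the first coordinate to zero. Thus $x_n=(0,w_n)$, with
$$w_{n+1}\ge w_n+\frac{t_n\lambda_n\alpha_n^2}{2\big(\alpha_n^2+(w_n+\lambda_n)^2\big)}.$$
Boundedness forces $\alpha\in\ell^2$.

Now interchange $\psi_1$ and $\psi_2$. The first coordinate of $x_n$ stays in $[-B,B]$, and the inner proximal map resets it to zero. The same inequality holds with $r_n,\beta_n$ in place of $\lambda_n,\alpha_n$. Hence $\beta\in\ell^2$.

*Step 2: a test sequence.* Suppose that $s\notin BV+\ell^2$. For finitely supported $\xi$, with $\xi_0=0$, put
$$\|\xi\|_*=\max\big\{\|\xi\|_\infty,\ \|(\xi_{n-1}-\xi_n)_{n\ge1}\|_2\big\}.$$
If the functional $\xi\mapsto\sum\varepsilon_n\xi_n$ were bounded, the Hahn–Banach theorem in $c_0\oplus\ell^2$ would give $\varepsilon_n=\pi_n+s''_{n+1}-s''_n$ with $\pi\in\ell^1$ and $s''\in\ell^2$. This is excluded, so the functional is unbounded.

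Replacing an initial segment of $\xi$ by zeros at most doubles $\|\xi\|_*$. We can therefore choose sequences $\xi^{(j)}$ with successive finite supports, norms at most $2^{-j-1}$, and $\sum_n\varepsilon_n\xi^{(j)}_n\ge1$. In each one, replace by zeros the initial segment on which the partial sum of this series is smallest. All its partial sums then become nonnegative. Adding these sequences gives $\xi$ with
$$|\xi_n|\le1,\qquad\sum_n(\xi_{n+1}-\xi_n)^2<\infty,\qquad 0\le\Sigma_n:=\sum_{k<n}\varepsilon_k\xi_k\to\infty.$$

*Step 3: an unbounded orbit.* The numbers $\omega_n=\varepsilon_n^2+(\xi_{n+1}-\xi_n)^2+2^{-n}$ are summable by Step 1. Let $\Lambda=1/(1-b)$. For a large $A$ and numbers $l_n\in[2\Lambda\omega_n,3\Lambda\omega_n]$, define $x_n=(\xi_n,w_n)$, with $w_n>0$, by
$$\|x_n\|^2=A+2\Sigma_n-\sum_{k<n}l_k.$$
Then $|w_{n+1}^2-w_n^2|\le M\sqrt{\omega_n}$, with $M$ independent of $A$ and of the choice of $(l_n)$. Fix $A$ so large that $|w_{n+1}-w_n|^2\le\omega_n$ for every such choice. Then
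$$(a_n/t_n)\|x_{n+1}-x_n\|^2<l_n.$$
Choose the $l_n$ successively so that the $w_n$ are distinct.

Put $y_n=x_n+\varepsilon_nv/t_n$ and $y_n'=x_n+(x_{n+1}-x_n)/t_n$. We have
$$
\begin{aligned}
t_n\|y_n'\|^2&=t_n\|x_n\|^2+\|x_{n+1}\|^2-\|x_n\|^2+\frac{a_n}{t_n}\|x_{n+1}-x_n\|^2\\
&<t_n\|x_n\|^2+2\varepsilon_n\xi_n\le t_n\|y_n\|^2.
\end{aligned}
$$
The $y_n$ are distinct and tend to infinity. Choose continuous $\chi_n:\mathbb R^2\to[0,1]$ with disjoint, locally finite supports and $\chi_n(y_n)=1$. Define
$$Ty=\sum_n\chi_n(y)\frac{\|y\|}{\|y_n\|}\,y_n'.$$
Then $T$ is continuous, $T0=0$, and $\|Ty\|<\|y\|$ for $y\ne0$. Thus $F(T)=\{0\}$, $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at zero. With $\psi_1=\psi_2=0$ and $T_1=T_2=T$, the sequence $(x_n)$ satisfies (1.2). Since $\|x_n\|\to\infty$, this contradicts (ii). □

Variational problems tolerate a rougher imbalance, because of the following estimate.

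**Lemma 3.4.** *Let $1\le p<2<q$ and $1/p+1/q>1$. Let $v$ be a unit vector, let $x_1,\dots,x_N\in H$ have diameter $D$, and put $\xi_n=\langle v,x_n\rangle$. Suppose that real numbers $s_n$ and $E_n\ge0$ satisfy*
$$
\|x_{n+1}-x_m\|^2\le\|x_n-x_m\|^2+2(s_{n+1}-s_n)(\xi_n-\xi_m)+E_n+E_m \tag{3.5}
$$
*for $n<N$ and $m\le N$. Then, with $M$ depending only on $p,q$,*
$$V_q(\xi;1,N)\le M\Big(D+\Big(\sum_{n<N}E_n\Big)^{1/2}+V_p(s;1,N)\Big).$$

*Proof.* Define
$$W(i,j)=2\sum_{i\le n<j}E_n+2YV_p(s;i,j)V_q(\xi;i,j)+V_p(s;i,j)^2,$$
and let $W=W(1,N)$. By Hölder's inequality, $W(i,j)$ is superadditive, since $1/p+1/q>1$ and $2/p>1$. If $E_m\le E_n$ for all $i\le n<j$, then summing (3.5) and using Lemma 2.2 gives
$$
\|x_j-x_m\|^2-\|x_i-x_m\|^2-2(s_j-s_i)(\xi_i-\xi_m)\le W(i,j). \tag{3.6}
$$

*Step 1: record minima.* Call $m_0\le\dots\le m_K$ a *ladder* if $E_{m_l}\le E_n$ whenever $m_0\le n\le m_l$. Let $D'$ be the diameter of the points $x_{m_k}$, and let $W'=W(m_0,m_K)$. We claim that
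$$
S:=\sum_{k<K}|\xi_{m_{k+1}}-\xi_{m_k}|\le5\sqrt K\,(D'+\sqrt{W'}). \tag{3.7}
$$
Put $\Delta_k=x_{m_{k+1}}-x_{m_k}$ and $\sigma_k=s_{m_{k+1}}-s_{m_k}$. For $k<l\le K$, let
$$A_{kl}=\|x_{m_{k+1}}-x_{m_l}\|^2-\|x_{m_k}-x_{m_l}\|^2-2\sigma_k(\xi_{m_k}-\xi_{m_l}).$$
By (3.6), $A_{kl}\le W(m_k,m_{k+1})$. For fixed $l$, telescoping and Lemma 2.2, applied to the subsequences, give $\sum_{k<l}A_{kl}\ge-D'^2-W'$. Hence
$$\sum_{k<l}|A_{kl}|\le D'^2+3W'.$$
For $k<l<K$, direct expansion gives
$$2\langle\Delta_k,\Delta_l\rangle=A_{kl}-A_{k,l+1}+2\sigma_k\langle v,\Delta_l\rangle.$$
Also $\sum|\sigma_k|\le\sqrt{KW'}$. With suitable signs,
$$S^2\le\Big\|\sum_k\pm\Delta_k\Big\|^2\le KD'^2+2K(D'^2+3W')+2S\sqrt{KW'},$$
which proves (3.7).

*Step 2: arbitrary indices.* Let $n_1\le\dots\le n_K$, where $K=2^J$. At level $j\in\{0,\dots,J\}$, divide $\{1,\dots,K\}$ into $2^j$ consecutive blocks of equal size. For $k$ in such a block $B$, let $\pi_j(k)$ be the last index minimizing $E$ on $[n_{\min B},n_k]$. Then $(\pi_j(k))_{k\in B}$ is a ladder, and $\pi_J(k)=n_k$. Thus
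$$\xi_{n_k}=\xi_{\pi_0(k)}+\sum_{j<J}\zeta_j(k),\qquad \zeta_j(k)=\xi_{\pi_{j+1}(k)}-\xi_{\pi_j(k)}.$$

Fix a block $B$ of level $j<J$, with second half $B''$. On $B$, the maps $\pi_j$ and $\pi_{j+1}$ agree outside
$$B^\circ=\{k\in B'':\pi_j(k)<n_{\min B''}\}.$$
This is an initial segment of $B''$, on which $\pi_j$ has a constant value $\mu$. For $k\in B^\circ$ we have $E_\mu\le E_n$ on $[\mu,n_k]$. Taking $i=m=\mu$ in (3.6) gives
$$\|x_{\pi_{j+1}(k)}-x_\mu\|^2\le W_B:=W(n_{\min B},n_{\max B}).$$
So $|\zeta_j|\le\sqrt{W_B}$ on $B$, and (3.7) applies to $(\pi_{j+1}(k))_{k\in B^\circ}$ with $D'\le2\sqrt{W_B}$. Including the two boundary jumps, the total variation of $\zeta_j\mathbf 1_B$ is at most $17\sqrt{|B|W_B}$.

By Cauchy–Schwarz and superadditivity, $\zeta_j$ has total variation at most $17\sqrt{KW}$. Applying (3.7) also to $\pi_0$, we obtain
$$
\sum_{k<K}|\xi_{n_{k+1}}-\xi_{n_k}|\le17(J+1)\sqrt K\,(D+\sqrt W). \tag{3.8}
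$$

*Step 3: conclusion.* Given any partition, apply (3.8) to the endpoints of its $k$ largest increments, repeating indices to reach a power of two below $4k$. The $k$th largest increment has modulus at most $Mk^{-1/2}\log(2k)(D+\sqrt W)$. Since $q>2$, it follows that $V_q(\xi;1,N)\le M(D+\sqrt W)$. Finally, the contribution $\sqrt{V_p(s;1,N)V_q(\xi;1,N)}$ to $\sqrt W$ is absorbed by the arithmetic–geometric mean inequality. □

**Theorem 3.5.** *Suppose that $\alpha,\beta\in\ell^2$ and $V_p(s)<\infty$ for some $1\le p<2$. Then (1.3) holds for every variational problem and every $x_1$.*

*Proof.* The sequence $s$ converges. If $v=0$, Lemma 3.2 applies at once, so assume $v\ne0$. The function
$$\psi(u)=(f_2+\varphi)(u)-(f_2+\varphi)(z+v)+\langle v,u-z-v\rangle/\lambda$$
is nonnegative on $C$, because $z+v=S_{2,\lambda}z$. The definition of $u_n$ gives
$$\langle g_n,u-u_n\rangle\le\lambda_n(\psi(u)-\psi(u_n))\qquad\forall u\in C.$$
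Taking $u=z+v$ shows that $\lambda_n\psi(u_n)\le E_n$. Taking $u=u_m$ then gives $\langle g_n,u_m-u_n\rangle\le ME_m$. The same argument for $f_1+\varphi$ gives $\langle h_n,y_m-y_n\rangle\le ME_m$. Since $T_i$ is a projection,
$$\langle y_n-T_iy_n,T_iy_m-T_iy_n\rangle\le0.$$

By Lemma 3.1, each of $u_m-u_n$, $y_m-y_n$, and $T_iy_m-T_iy_n$ lies within $4(\sqrt{E_n}+\sqrt{E_m})$ of $x_m-x_n$. Hence $\langle d_n,x_m-x_n\rangle\le M(E_n+E_m)$. By (3.2),
$$\|x_{n+1}-x_m\|^2\le\|x_n-x_m\|^2+2\varepsilon_n(\xi_n-\xi_m)+M(E_n+E_m).$$

Choose $q>2$ with $1/p+1/q>1$. Apply Lemma 3.4 to $x_n-z$, $v/\|v\|$, $\|v\|s_n$, and $ME_n$. It gives $V_q(\xi;1,N)\le M(1+\sqrt{\Gamma_N})$. Lemma 2.2 gives
$$
\Big|\sum_{i\le n<j}\varepsilon_n\xi_n\Big|\le V_p(s;i,j)\big(|\xi_i|+YV_q(\xi;i,j)\big). \tag{3.9}
$$
Together with (3.3), these imply $\Gamma_N\le M(1+\sqrt{\Gamma_N})$. Thus $(\Gamma_N)$ is bounded and $V_q(\xi)<\infty$. By (3.9), $\sum\varepsilon_n\xi_n$ satisfies the Cauchy criterion. Lemma 3.2 completes the proof. □

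We next show that $p=2$ cannot be allowed. In (2.3), take $r_n=r$, $\psi_1=f/r$, $\psi_2=0$, and $T_1=T_2=I$. The iteration becomes
$$
y_n=\operatorname{prox}_f(x_n+\varepsilon_nv/t_n),\qquad x_{n+1}=x_n+t_n(y_n-x_n). \tag{3.10}
$$
Each step is nonexpansive in $x_n$, so errors made at different steps at most add up. We write $\theta^+=\max\{\theta,0\}$.

**Lemma 3.6.** *Let $K\ge4$ be even, let $e_0,\dots,e_{K+1}$ be orthonormal, and suppose that*
$$v=K^{-1/2}\sum_{k=1}^K(-1)^{k-1}e_k. \tag{3.11}$$
*Let $\rho\ge1$, $0<c\le1-b$, $\kappa>0$, $N\ge1$, and $\eta=c/\sqrt K$. There are $N'>N$, numbers $(\varepsilon_n)_{N\le n<N'}$ whose $K$ nonzero terms are $\eta,-\eta,\dots,\eta,-\eta$, and a convex $\kappa$-Lipschitz function $f\ge0$ with the following properties.*

(a) *$f$ depends only on the coordinates along $e_0,\dots,e_{K+1}$, and vanishes within some distance $\delta>0$ of the ray $\mathbb R_+e_{K+1}$.*

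(b) *The orbit of (3.10) with $x_N=\rho e_0$ satisfies $\|x_{N'}-\rho'e_{K+1}\|\le\kappa$ for some $\rho'\ge\rho+c/2$.*

(c) *For $N\le n<N'$, both $\langle y_n,-e_0\rangle^+$ and $|\langle y_n,v\rangle|$ are at most $13\rho/\sqrt K$.*

*Proof.* Write $x^k=\langle x,e_k\rangle$, and let $3\tau=\min\{\kappa,K^{-1/2}\}$. Starting from $g=0$, we build a function $g$ and an approximate orbit in finitely many phases.

At the beginning of phase $i$, at time $n_i$, we may add to $g$ a term $\theta_i\langle\cdot,\nu\rangle^+$, where $\|\nu\|=1$ and $\theta_i=2^{-i}\tau/n_i$. We then run (3.10) with the current $g$, and with $\varepsilon_n=0$ except possibly at the first step. Only finitely many coordinates move, so the run converges in norm to a zero of $g$ by the Krasnoselskii–Mann theorem. After at least one step, we stop within $2^{-i}\tau$ of the limit, and start the next phase *at the limit*.

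The final $g$ is $\tau$-Lipschitz. By Lemma 2.3, its true orbit differs from the approximate one, in both $x_n$ and $y_n$, by at most
$$\sum_i(2^{-i}\tau+n_i\theta_i)\le2\tau.$$

In the first phase take $\nu=-e_0$ and $\varepsilon_n=0$, so that $\rho e_0$ does not move. Suppose inductively that, for some $0\le k\le K$, the function $g$ depends only on $x^0,\dots,x^k$ and has zero set
$$Z_k=\{x:x^0=\dots=x^{k-1}=0,\ x^k\ge0\},$$
and that the current point is
$$\rho_ke_k+\sigma_k\sum_{l>k}v^le_l,\qquad \rho\le\rho_k\le\rho+3k/K.$$
Here $\sigma_k=0$ for even $k$, and $\sigma_k=\eta$ for odd $k$.

*Turning.* In the plane of $e_k,e_{k+1}$, the current point has polar angle $\vartheta_0\in(-\pi/2,\pi/2)$ and radius between $\rho_k$ and $\rho_k+1/K$. Divide $[\vartheta_0,\pi/2]$ into $L\ge4$ equal parts, with endpoints $\vartheta_m$. Run $L$ phases with $\varepsilon_n=0$, using in turn
$$\nu_m=\sin\vartheta_m\,e_k-\cos\vartheta_m\,e_{k+1},\qquad m=1,\dots,L.$$

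In the $m$th of these phases, consider the segment from the current point to its projection onto $\{\langle\cdot,\nu_m\rangle\le0\}$. Its polar angles lie in $[\vartheta_{m-1},\vartheta_m]$, so all earlier terms of $g$ vanish on it. The proximal map of the new term moves points along this segment. Since the earlier terms are nonnegative, it coincides there with $\operatorname{prox}_g$. The limit of the phase is therefore the projection.

The $L$ phases multiply the radius by $\cos^L\big((\pi/2-\vartheta_0)/L\big)$, which tends to $1$ as $L\to\infty$. For large $L$, we arrive at
$$\tilde\rho e_{k+1}+\sigma_k\sum_{l>k+1}v^le_l,\qquad \rho_k-\frac c{4K}\le\tilde\rho\le\rho_k+\frac1K.$$
Since $\nu_L=e_k$, the new zero set is $Z_{k+1}$. If $k=K$, we stop and put $\rho'=\tilde\rho$.

*Pushing.* If $k<K$, run one phase with no new term and with $\varepsilon_n=(-1)^k\eta$ at its first step. Then $\varepsilon_nv^{k+1}=c/K$ and $|\varepsilon_n|/t_n\le K^{-1/2}$. Each coordinate with $l>k+1$ changes by exactly $\varepsilon_nv^l$. The limit lies in $Z_{k+1}$, so it has the form $\rho_{k+1}e_{k+1}+\sigma_{k+1}\sum_{l>k+1}v^le_l$.

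The map $\operatorname{prox}_g$ never decreases coordinate $k+1$. Indeed, $y=\operatorname{prox}_gx$ satisfies $\langle x-y,Re_{k+1}-y\rangle\le0$ for every $R>0$, and we may let $R\to\infty$. Hence $\rho_{k+1}\ge\tilde\rho+c/K$.

Also, $\operatorname{prox}_g$ does not increase the norm of $(x^0,\dots,x^{k+1})$. As $\tilde\rho\ge1/2$,
$$\rho_{k+1}^2\le\tilde\rho^2+2\tilde\rho/K+1/K\le(\tilde\rho+2/K)^2.$$
This completes the induction, and
$$\rho'\ge\rho+c-\frac{(K+1)c}{4K}\ge\rho+\frac c2.$$

While turning, $y_n^0\ge0$ and $|\langle y_n,v\rangle|\le2(\rho+4)/\sqrt K+\eta$. While pushing, $y_n$ stays within $K^{-1/2}$ of the starting point of the phase, since that point is a zero of $g$. The approximate orbit therefore satisfies (c) with $12$ in place of $13$.

Finally, put $f=(g-\delta)^+$, where $N'\sqrt\delta\le\tau$. Since $g$ is $1$-Lipschitz and vanishes on $\mathbb R_+e_{K+1}$, (a) holds. By Lemma 2.3, this replacement changes the orbit by at most another $\tau$. This proves (b) and (c). □

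**Theorem 3.7.** *For any $r,\lambda>0$ and $(a_n)\subset[a,b]$, there are a variational problem on $C=\ell^2$ with $T_1=T_2=I$, and parameters $r_n=r$ and $\lambda_n\in[\lambda/2,3\lambda/2]$, such that $\alpha\in\ell^2$ and $V_2(s)<\infty$, but every orbit of (1.2) is unbounded.*

*Proof.* Choose orthonormal vectors $v,z_0$, and put $\rho_0=N_0=1$. At stage $j\ge1$, take a large even $K_j$, a space $Y_j$ of dimension $K_j-1$, and a unit vector $z_j$. Choose $Y_j$ and $z_j$ orthogonal to each other and to everything chosen earlier. The space $\mathbb Rv\oplus Y_j$ has an orthonormal basis $e_1,\dots,e_{K_j}$ satisfying (3.11). Apply Lemma 3.6 with
$$e_0=z_{j-1},\quad e_{K_j+1}=z_j,\quad\rho=\rho_{j-1},\quad N=N_{j-1},\quad c_j=\frac{1-b}j,\quad\kappa_j=\frac{2^{-j}}{N_{j-1}}.$$
Denote the resulting objects by $f^{(j)},\delta_j,\rho_j,N_j$.

The points $y_n$ of stage $j$ lie in $U_j=\operatorname{span}(z_{j-1},v,Y_j,z_j)$. Their projection onto $U_i$ is $\langle y_n,v\rangle v$ for $i<j-1$. For $i=j-1$, it has the additional term $\langle y_n,z_{j-1}\rangle z_{j-1}$. By (c), in both cases it lies within $26\rho_{j-1}/\sqrt{K_j}$ of $\mathbb R_+z_i$.

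Choose $K_j$ so that this bound is less than every earlier $\delta_i$. Then all earlier functions vanish at these points $y_n$. As they are nonnegative, stage $j$ is an exact orbit for $f^{(1)}+\dots+f^{(j)}$.

The function $f=\sum_jf^{(j)}$ is convex, nonnegative, and $1$-Lipschitz, with $f(0)=0$. By Lemma 2.3 and (b), its orbit from $x_1=z_0$ satisfies
$$\|x_{N_j}-\rho_jz_j\|\le\sum_i(N_{i-1}+1)\kappa_i\le2.$$
Since $\rho_j\ge1+\frac12\sum_{i\le j}c_i\to\infty$, this orbit is unbounded. By nonexpansiveness, so is every orbit.

On the other hand, $\sum\varepsilon_n^2=\sum c_j^2<\infty$, so $V_2(s)<\infty$ by Lemma 2.4. The numbers $\alpha_n=\varepsilon_n/t_n$ are square summable and satisfy $|\alpha_n|\le1/2$. □

Theorem 3.5 also depends on the bifunctions coming from convex functions.

**Theorem 3.8.** *For any $r,\lambda>0$ and $(a_n)\subset[a,b]$, there are a problem on $C=\ell^2$ with $T_1=T_2=I$, and parameters $r_n=r$ and $\lambda_n\in[\lambda/2,3\lambda/2]$, such that $\alpha\in\ell^2$ and $V_p(s)<\infty$ for every $p>1$, but every orbit is unbounded.*

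*Proof.* Regard complex $\ell^2$ as a real Hilbert space. Let $v^j=2^{-j}$ and $(Ax)^j=\mathrm i\omega_jx^j$, with $0<\omega_j\le1$ chosen below. Take $\varphi=0$ and
$$F_1(x,y)=\langle Ax+v,y-x\rangle/r,\qquad F_2(x,y)=-\langle v,y-x\rangle/\lambda.$$
Since $A$ is skew, (A1)–(A4) hold. Also $0\in\Omega$, and (1.2) reads
$$x^j_{n+1}=\mu_n(\omega_j)x_n^j+\frac{2^{-j}\varepsilon_n}{1+\mathrm i\omega_j},\qquad
\mu_n(\omega)=1-\frac{\mathrm it_n\omega}{1+\mathrm i\omega}=e^{-\mathrm it_n\omega+O(\omega^2)}.$$

Start at $x_1=0$. Choose an even $K_j$ so large that $\eta_j=4^j/K_j\le(1-b)2^{-j^2}$. Suppose that the first $j-1$ stages define $\varepsilon_n$ for $n<N$, with $s_N=0$. For $1\le k\le K_j$, let $n_k$ be the first $n$ with $\omega_j\sum_{l=N}^nt_l\ge k\pi$. Put $\varepsilon_{n_k}=(-1)^{k-1}\eta_j$, and let the other terms with $N\le n\le n_{K_j}$ vanish.

As $\omega_j\to0$, we have $x_N^j\to2^{-j}s_N=0$. Each product $\prod_{n_k<l\le n_{k+1}}\mu_l(\omega_j)$ has $O(1/\omega_j)$ factors and tends to $-1$. Thus the modulus of coordinate $j$ at time $n_{K_j}+1$ tends to $2^{-j}K_j\eta_j=2^j$. Fix $\omega_j$ so that it exceeds $2^{j-1}$. The orbit is unbounded, and by nonexpansiveness so is every orbit.

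Finally, $|\alpha_n|\le1/2$ and $\sum|\varepsilon_n|^p=\sum_j4^j\eta_j^{p-1}<\infty$ for every $p>1$. Apply Lemma 2.4. □

## 4. Applications

We first take proportional parameters, for which $s=0$. This covers Moudafi's system [2], where $r=\lambda$, run with $r_n=\lambda_n$. Square summability remains necessary here even when $C$ is compact. The proof alternates a drift at successively smaller scales, in the spirit of [16].

**Theorem 4.1.** *Suppose that $r_n/r=\lambda_n/\lambda\to1$. If $\sum(\lambda_n-\lambda)^2<\infty$, then (1.3) holds for every problem. Otherwise, some variational problem with $T_1=T_2=I$ on a compact rectangle in $\mathbb R^2$ has a nonconvergent orbit.*

*Proof.* The first assertion follows from Theorem 3.3. For the second, take $v,\Phi,B,L$ from Step 1 of its proof. Restrict the model of Section 2 to $C=[-B-1,B+1]\times[-1,1]$, with $x_1=0$, $\psi_1=L|\xi|$, and
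$$\psi_2=\sum_{j\ge1}c_j\Phi_j,\qquad\Phi_j(\xi,w)=\Phi\big(\xi,\delta_j(2+(-1)^jw)\big),\qquad0<\delta_j\le1.$$
On the strip $|w|\le1$, each $\Phi_j$ is smooth, convex, $2$-Lipschitz, even in $\xi$, and zero at $\xi=0$. Let $(\xi_n',w_n')$ be the inner proximal point in (2.3), computed on this strip. By evenness, the proximal map does not increase $|\xi|$, so the bounds on the first coordinate of $C$ have no effect. As before, $x_n=(0,w_n)$, with
$$w_{n+1}=w_n+t_n(w_n'-w_n),\qquad|\xi_n'|\le|\alpha_n|.$$

Differentiation gives $|\partial_\xi\Phi_j|\le|\xi|/\delta_j$ and $|\partial_w\Phi_j|\le\xi^2/\delta_j$. It also gives
$$(-1)^{j+1}\partial_w\Phi_j\ge\frac{\xi^2}{20\delta_j}\qquad\text{for }|\xi|\le\delta_j.$$
Put $c_1=1$. Given $c_j>0$, choose $\delta_j$ so that $c_j/(20\delta_j)\ge1+\sum_{i<j}c_i/\delta_i$.

Run the iteration with the partial sum $\psi=\sum_{i\le j}c_i\Phi_i$ in place of $\psi_2$. The optimality conditions, with derivatives evaluated at $(\xi'_n,w'_n)$, are
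$$\xi_n'+\lambda_n\partial_\xi\psi=\alpha_n,\qquad w_n'=P_{[-1,1]}(w_n-\lambda_n\partial_w\psi).$$
The first gives $|\xi_n'|\ge m_j|\alpha_n|$ for some $m_j>0$. Once $|\alpha_n|\le\delta_j$, the second shows that $w_n'$ either equals $(-1)^j$ or is closer to it than $w_n$ by at least $\lambda_nm_j^2\alpha_n^2$. Since $\sum\alpha_n^2=\infty$, we get $w_n\to(-1)^j$.

Choose $N_j$, larger than its predecessors, with $|w_{N_j}-(-1)^j|\le1/4$. Put $c_{j+1}=2^{-j-4}/(N_j\sup_n\lambda_n)$. By Lemma 2.3, all later terms together change $x_{N_j}$ by at most $1/4$. The orbit for the full sum therefore satisfies $|w_{N_j}-(-1)^j|\le1/2$ for every $j$. □

For example, $r_n/r=\lambda_n/\lambda=1+n^{-\theta}$ with $\theta>0$ guarantees convergence exactly when $\theta>1/2$. If $\lambda_n$ varies in this way while $r_n=r$, Theorem 3.3 gives the threshold $\theta>1$.

Taking one bifunction linear gives a result on proximal errors in a fixed direction.

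**Corollary 4.2.** *Let $f:H\to\mathbb R$ be continuous and convex with a minimizer, let $\|v\|=1$, and let $(a_n)\subset[a,b]$. For real numbers $\alpha_n$, consider*
$$x_{n+1}=a_nx_n+(1-a_n)\operatorname{prox}_f(x_n+\alpha_nv).$$
*If the partial sums of $\sum(1-a_n)\alpha_n$ have finite $p$-variation for some $1\le p<2$, then $(x_n)$ converges weakly to a minimizer. For $p=2$, this assertion fails in $\ell^2$.*

*Proof.* Normalize so that $f\ge f(0)=0$. Since $\alpha\in\ell^p\subset\ell^2$, we may discard finitely many steps and assume $|\alpha_n|\le1/2$. The iteration is (3.10), and $\Omega=\operatorname{argmin}f$. Apply Theorem 3.5 and the example of Theorem 3.7. □

*Remark 4.3.* Asymptotic nonspreading and asymptotic $TJ$ mappings with fixed points satisfy our hypotheses on $T_i$ [1, Section 4]. Hence condition (iii) of Theorem 3.3 gives (1.3) for these mappings whenever $\mathcal F\ne\emptyset$. The identity belongs to both classes. So $\alpha,\beta\in\ell^2$ remains necessary for them, and Theorem 3.8 shows that $BV$ cannot be replaced by finite $p$-variation for any $p>1$. We do not claim that $s\in BV+\ell^2$ is necessary for these smaller classes. Similarly, Theorems 3.5 and 3.7 determine the exact range of exponents for variational problems, but do not classify individual sequences.
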